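# What Is a Toll Worth in Subsidies? A Short Proof of the Bounded-Incentive Comparison in Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why can a capped subsidy do whatever an equally capped toll can do? Ferguson, Brown and Marden showed that it can in non-atomic congestion games with homogeneous users and caps proportional to latency. We replace their scaling lemma and three-case argument with one identity that is valid for every cap. The identity also gives their strict inequality when an optimal toll exists and every optimal subsidy reaches the cap at a point where the cap is nonzero. Their companion theorem, that tolls are more robust to user heterogeneity, is false as stated in their 2019 paper. Reversing the identity proves it under an explicit condition on the two caps, and this condition is necessary for the comparison to hold in all networks.

## I. Introduction

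When the users of a shared network choose their own routes, total delay can exceed what a central planner would achieve. The worst-case ratio of the two is the *price of anarchy*. A designer who cannot assign routes may still lower this ratio by charging for some links or by paying for the use of others.

Tolls are the classical instrument. Marginal-cost tolls go back to Pigou [4], and optimal tolls for a known heterogeneous population are constructed in [5]. Tolls limited to a multiple of the latency are studied in [6]. Cost deviations confined between two multiples of the latency are studied in [7], where the bounds depend on those multiples through a normalization like the one used below.

Ferguson, Brown and Marden [1] compare tolls and subsidies under such limits. Their main theorem says that, for homogeneous users, the best subsidy is at least as good as the best toll with the same bounding factor $\beta$. The proof, which is retained in the journal version [2], first shows that a family of rescalings indexed by $\lambda>0$ preserves the price of anarchy. It then treats three cases: $\beta=0$; $0<\beta<1$, with $\lambda=1-\beta$; and $\beta\ge1$, with $\lambda=1/(1+\beta)$.

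The idea of rescaling is theirs. Our observation is that the last choice works for every $\beta$ and always leaves a fixed share of the budget unspent. This removes the lemma and the cases, and it closes a gap in their argument for strictness. We establish the following.

**Theorem 1:** For homogeneous users, subsidies do at least as well as tolls with the same bound. They do strictly better if an optimal toll exists and every optimal subsidy reaches the bound at a point where it is nonzero.

**Theorem 2:** For users with sensitivities in $[S_L,S_U]$, tolls bounded by $\beta^+$ do at least as well as subsidies bounded by $\beta^-$, provided that $\beta^-\le\beta^+/(1+S_L\beta^+)$.

**Proposition 3:** The hypothesis of [1, Theorem 2], equal performance for homogeneous users, does not suffice for that conclusion.

**Proposition 4:** Whenever the condition of Theorem 2 fails, subsidies do strictly better on some two-link network, if all continuous incentives are allowed.

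## II. Preliminaries

### A. System Model

We use the model of [1]. A *routing problem* $G$ consists of a finite directed graph, possibly with parallel edges, and a unit mass of users divided among finitely many origin-destination pairs. Each user takes a simple path between the user's origin and destination. Edge $e$ then carries a mass $f_e\in[0,1]$ and has latency $\ell_e(f_e)$, where $\ell_e$ is non-negative and non-decreasing. The *total latency* is
$$\mathcal L(f)=\sum_e f_e\,\ell_e(f_e).$$
Its optimal value $\mathcal L^{\rm opt}(G)$ is taken to be positive, so that the ratios below are defined. Throughout, $\mathcal G$ is an arbitrary nonempty family of routing problems.

### B. Incentives & Heterogeneity

Each edge carries an incentive function $\tau_e:[0,1]\to\mathbb R$. A user $x$ with sensitivity $s_x$ evaluates a path $P$ by
$$J_x(P,f)=\sum_{e\in P}\big(\ell_e(f_e)+s_x\tau_e(f_e)\big).$$
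In a *Nash flow*, every user takes a path that minimizes this cost.

Users are *homogeneous* if $s\equiv1$. For heterogeneous users we fix $0<S_L\le S_U$. We write $\mathcal S_u$ for the set of measurable sensitivity distributions with values in $[S_L,u]$, and put $\mathcal S=\mathcal S_{S_U}$.

### C. Incentive Mechanisms & Performance Metrics

A *mechanism* $T$ assigns an incentive function to each edge. The assignment may depend on the latency function alone, as in [1], or also on the edge and the network, as in [2]. Our formulas in $T$ and $\ell$ are read edge by edge and pointwise in the flow, so they apply in both settings. The allowable incentives may be any vector space of functions that contains the latencies; [1] also relies on forming such linear combinations.

The price of anarchy $\mathrm{PoA}(\mathcal G,\mathcal S,T)$ is the supremum of $\mathcal L(f)/\mathcal L^{\rm opt}(G)$ over $G\in\mathcal G$, $s\in\mathcal S$ and Nash flows $f$. We drop $\mathcal S$ for homogeneous users. Only mechanisms that admit a Nash flow in each game concerned are considered. Every price of anarchy is therefore at least $1$.

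### D. Tolls & Subsidies

For $\beta\ge0$, a *toll bounded by $\beta$* satisfies $0\le T\le\beta\ell$, and a *subsidy bounded by $\beta$* satisfies $-\beta\ell\le T\le0$. Let $P^+(\beta,\mathcal S)$ and $P^-(\beta,\mathcal S)$ be the infima of $\mathrm{PoA}(\mathcal G,\mathcal S,T)$ over these two classes, again dropping $\mathcal S$ for homogeneous users. Both are non-increasing in $\beta$.

A mechanism that attains the infimum is *optimal*. The statements in [1] presuppose that optimal mechanisms exist. We need this only for strict inequalities.

### E. Summary of Our Contributions

Two questions organize what follows.

1. How large a subsidy budget is enough to reproduce a toll for homogeneous users?
2. How large a toll budget is enough to match a subsidy for heterogeneous users?

Section III answers each with an explicit conversion and uses no outside result. Section IV shows that the second answer cannot be improved.

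## III. General Results

### A. Bounded Incentives

**Definition 1.** A subsidy bounded by $\beta$ is *tightly bounded* if $\tau_e(f)=-\beta\ell_e(f)<0$ for some edge $e$ and some $f\in(0,1]$.

This is [1, Definition 1] with the trivial equality $0=0$ excluded. The exclusion changes nothing if $\beta>0$ and the latencies are positive on $(0,1]$. In general it is unavoidable. On a network with one edge, every mechanism has price of anarchy $1$. Yet every subsidy there meets its bound trivially if $\beta=0$, or if the latency is $\max\{0,2f-1\}$. We ask for tightness on only one edge, whereas [2] asks for it on all edges.

**Theorem 1** ([1, Theorem 1]). *For homogeneous users, any family $\mathcal G$ and any $\beta\ge0$,*
$$P^+(\beta)\ \ge\ P^-(\beta)\ \ge\ 1. \tag{1}$$
*If an optimal toll exists and every optimal subsidy is tightly bounded, then the first inequality is strict.*

Both assertions come from dividing every tolled cost by $1+\beta$. Before the proof, we illustrate this on the smallest interesting network.

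**Example 1.** Take two parallel edges with $\ell_1(f)=f$ and $\ell_2(f)=1$, and let $\beta=1/2$. Under the toll $(\tau_1,\tau_2)=(f/2,0)$, users see costs $(3f/2,1)$, and $f_1=2/3$. Dividing by $3/2$ gives costs $(f,2/3)$. These are produced by the subsidy $(0,-1/3)$, which induces the same flow with budget to spare. Raising the payment to $1/2$ induces the optimal flow $f_1=1/2$.

The choice $\lambda=1-\beta$ of [1], [2] instead yields the subsidy $(-f/4,-1/2)$, which is tightly bounded. In general it yields $(1-\beta)T^+-\beta\ell$, which meets the bound wherever the toll $T^+$ vanishes. So for $0<\beta<1$, that construction need not supply the non-tight subsidy on which their strictness argument relies.

*Proof of Theorem 1:* Given a toll $T^+$ bounded by $\beta$, define $T^-$ by
$$\ell+T^-=\frac{\ell+T^+}{1+\beta}. \tag{2}$$
All path costs are divided by the same positive number, so $T^-$ and $T^+$ have the same Nash flows. Since $0\le T^+\le\beta\ell$, we have $-\frac{\beta}{1+\beta}\ell\le T^-\le0$. Hence
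$$P^+(\beta)\ \ge\ P^-\!\Big(\frac{\beta}{1+\beta}\Big)\ \ge\ P^-(\beta)\ \ge\ 1. \tag{3}$$
If $P^+(\beta)=P^-(\beta)$ and $T^+$ is optimal, then $T^-$ is an optimal subsidy. It is not tightly bounded, because $\frac{\beta}{1+\beta}\ell<\beta\ell$ wherever $\beta\ell>0$. ∎

For $S_L=S_U=1$, Theorem 2 below reverses the first inequality in (3). Thus $P^+(\beta)=P^-(\beta/(1+\beta))$ for every family. This correspondence between budgets is used in [1, Proposition 3] to analyze affine games.

### B. Robustness to User Heterogeneity

**Definition 2.** For $S_L<S_U$, the family $\mathcal G$ is *responsive under $T$* if $\mathrm{PoA}(\mathcal G,\mathcal S_u,T)$ is strictly increasing in $u\in(S_L,S_U]$.

In [1, Definition 2], strict growth is required under every mechanism. Taken literally, this cannot hold, since sensitivities are irrelevant when $T=0$. We require it only under optimal mechanisms.

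**Theorem 2.** *Let $\mathcal G$ be any family, and let $\beta^+,\beta^-\ge0$ satisfy*
$$\beta^-\le\frac{\beta^+}{1+S_L\beta^+}. \tag{4}$$
*Then*
$$P^-(\beta^-,\mathcal S)\ \ge\ P^+(\beta^+,\mathcal S)\ \ge\ 1. \tag{5}$$
*The first inequality is strict if $\mathcal G$ is responsive under an optimal subsidy, and the second is strict if $\mathcal G$ is responsive under an optimal toll. Condition (4) holds, in particular, if $S_L\le1$ and $\beta^-$ is the smallest bound for which $P^-(\beta^-)=P^+(\beta^+)$.*

Theorem 2 of [1] asserts (5) from the equality $P^-(\beta^-)=P^+(\beta^+)$ alone. We do not prove that statement, because it is false. Proposition 3 shows that neither "$S_L\le1$" nor "smallest" can be deleted from the last sentence above.

The proof converts a subsidy into a toll under which every user behaves as if closer to the lowest sensitivity. Changes of sensitivity of this kind appear in [1, Lemma 2] and in the proof of [3, Theorem 1]. Here we also keep track of the budget.

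*Proof of Theorem 2:* Given a subsidy $T^-$ bounded by $\beta^-$, put
$$T^+=(1+S_L\beta^+)\,T^-+\beta^+\ell .$$
By (4), this is a toll bounded by $\beta^+$. For each sensitivity $s\in[S_L,S_U]$,
$$\ell+sT^+=(1+s\beta^+)\big(\ell+h(s)\,T^-\big), \tag{6}$$
where
$$h(s)=\frac{s(1+S_L\beta^+)}{1+s\beta^+}=S_L+\frac{s-S_L}{1+s\beta^+}.$$
So a user of sensitivity $s$ ranks paths under $T^+$ exactly as a user of sensitivity $h(s)$ does under $T^-$, and the corresponding games have the same Nash flows. The function $h$ is increasing and satisfies $S_L\le h(s)\le s$. Therefore
$$\mathrm{PoA}(\mathcal G,\mathcal S,T^+)\le\mathrm{PoA}(\mathcal G,\mathcal S_{h(S_U)},T^-)\le\mathrm{PoA}(\mathcal G,\mathcal S,T^-). \tag{7}$$
Taking the infimum over $T^-$ proves (5).

Suppose that $T^-$ is optimal and $\mathcal G$ is responsive under it. Then $T^-\ne0$, so $\beta^+>0$ by (4). Hence $S_L<h(S_U)<S_U$, and the last step of (7) is strict. If $\mathcal G$ is responsive under an optimal toll $T$, then $P^+(\beta^+,\mathcal S)>\mathrm{PoA}(\mathcal G,\mathcal S_u,T)\ge1$ for any $u\in(S_L,S_U)$.

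Finally, by (3), the subsidy bound $\beta^+/(1+\beta^+)$ performs at least as well as the toll bound $\beta^+$. Since $P^-$ is non-increasing, the smallest matching bound $\beta^-$ is at most $\beta^+/(1+\beta^+)$. For $S_L\le1$, this gives (4). ∎

## IV. Two-Link Congestion Games

Let $G_p$ consist of two parallel edges with $\ell_1(f)=f^p$ and $\ell_2(f)=1$. In this section $\mathcal G=\{G_p\}$, and all continuous incentive functions are allowable.

The mechanisms we construct are continuous, so they admit Nash flows by Schmeidler's theorem [8]. That theorem gives a pure equilibrium in any non-atomic game with finitely many actions whose costs are measurable in the user and depend on the other users only, and continuously, through the mass choosing each action.

### A. Equal Homogeneous Performance Is Not Enough

**Proposition 3.** *On $G_1$, consider either of the following choices:*

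- *(a) $[S_L,S_U]=[1/2,1]$, $\beta^+=1$, $\beta^-=4/5$;*
- *(b) $[S_L,S_U]=[2,4]$, $\beta^+=1/4$, $\beta^-=1/5$.*

*Then $P^-(\beta^-)=P^+(\beta^+)$, but*
$$P^-(\beta^-,\mathcal S)=\frac{76}{75}<\frac{28}{27}=P^+(\beta^+,\mathcal S).$$
*All four infima are attained. In (b), $\beta^-$ is the smallest bound for which $P^-(\beta^-)=P^+(\beta^+)$.*

*Proof:* Write $y=f_2$. The total latency is $\frac34+(y-\frac12)^2$, so the ratio to the optimum is $1+\frac43(y-\frac12)^2$.

Suppose that all users have the same sensitivity $s$. If $y>0$ in a Nash flow, then edge 2 is no more costly than edge 1. Under a toll this forces $1\le(1+s\beta^+)(1-y)$, and under a subsidy it forces $1-s\beta^-\le1-y$. Thus, respectively,
$$y\le\frac{s\beta^+}{1+s\beta^+}\qquad\text{and}\qquad y\le s\beta^-. \tag{8}$$

First take $s=1$. In (a), the toll $(f,0)$ and the subsidy $(0,-1/2)$ both induce the optimum. In (b), both bounds in (8) equal $1/5$, and they are attained by $(f/4,0)$ and $(0,-1/5)$. By (8), any smaller subsidy bound does worse. This proves the homogeneous claims.

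In both cases $S_L\beta^+=1/2$, $S_U\beta^+=1$ and $S_L\beta^-=2/5$. Taking $s=S_L$ in (8) gives $P^+(\beta^+,\mathcal S)\ge28/27$ and $P^-(\beta^-,\mathcal S)\ge76/75$.

Under the toll $(\beta^+f,0)$, all users strictly prefer edge 2 when $y<1/3$ and edge 1 when $y>1/2$. Every Nash flow therefore has $y\in[1/3,1/2]$, so this toll attains $28/27$.

Now use the subsidy
$$\tau_1=0,\qquad\tau_2(y)=-\min\{\beta^-,\max\{0,6-10y\}\}.$$
When $y<2/5$, edge 2 costs every user at most $3/5<1-y$. When $y>3/5$, it costs $1>1-y$. Every Nash flow therefore has $y\in[2/5,3/5]$, so this subsidy attains $76/75$. ∎

The two cases correspond to two steps in the argument of [1]. Case (a) shows that equal prices of anarchy need not come from corresponding budgets. Case (b) shows that normalizing $S_L$ to $1$ is not harmless, since it also rescales the budgets. Both concern the statement in [1]; we make no claim about the precise formulation of its counterpart in [2].

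### B. Sharpness of the Budget Condition

**Proposition 4.** *Let $0<S_L\le S_U$, and let $\beta^+,\beta^-\ge0$ violate (4). Then $P^-(\beta^-,\mathcal S)<P^+(\beta^+,\mathcal S)$ on $G_p$ for every integer $p>S_L\beta^+$.*

*Proof:* Put $c=1/(1+S_L\beta^+)\le1$. The failure of (4) means that $1-S_L\beta^-<c$, so we may choose $a$ and $b$ with
$$\max\Big\{\frac1{p+1},\ 1-S_L\beta^-\Big\}<a<b<c.$$
Write $z=f_1^p$. The total latency $f_1^{p+1}+1-f_1$ is strictly increasing in $z$ for $z\ge1/(p+1)$.

Under any toll bounded by $\beta^+$, a Nash flow for $s\equiv S_L$ has either $f_1=1$ or $1\le(1+S_L\beta^+)z$. In both cases $z\ge c$.

Now subsidize only edge 2. Use a continuous function of $f_2$ with values in $[-\beta^-,0]$ that equals $-\beta^-$ when $z=(1-f_2)^p\ge b$ and vanishes when $z\le a$. If $z>b$, edge 2 costs every user at most $1-S_L\beta^-<z$, so nobody would use edge 1. If $z<a$, edge 2 costs $1>z$, so everybody would use edge 1. Hence every Nash flow has $z\in[a,b]$. Its total latency is at most the value at $z=b$, which is strictly below the value at $z=c$. ∎

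## V. Conclusion

For homogeneous users, the comparison of bounded subsidies and tolls, including its strict form, follows from the single identity (2). For heterogeneous users, the reverse conversion (6) shows that tolls do at least as well whenever $\beta^-\le\beta^+/(1+S_L\beta^+)$. With continuous incentives allowed, no weaker condition on the budgets gives this guarantee in all networks. Which instrument is better when that condition fails, on a given family of networks, is not settled here.
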